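\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\kk}{\mathfrak{k}}

\title{A Short Proof of Quadratic Convergence for Lie-Group Image Registration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schr\"oter, Helmke and Sauer introduced approximate-Newton algorithms for rigid
and volume-preserving image registration. Their main theorem asserts local
quadratic convergence at every nondegenerate critical point. We deduce it from
one Taylor expansion, which shows that a step of the algorithm squares the size
of the gradient. We also give a short proof, without jet spaces, that the
critical points are nondegenerate for generic images. The printed algorithm and
the printed genericity statement both need corrections, which we supply and
justify by examples.
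\end{abstract}

\section{Introduction}
This paper is concerned with Newton's method for aligning two gray-scale images
$f,g:\R^n\to\R$. Let $G$ be the group $SE(n)$ of rigid motions or the group
$SA(n)$ of affine maps $x\mapsto Ax+t$ with $\det A=1$. Since these maps preserve
volume, a best least squares fit is a maximum on $G$ of the first of the functions
\begin{equation}\label{costs}
 \int_{\R^n} f(Ax+t)g(x)\,dx,\qquad \frac1N\sum_{r=1}^N f(Ax_r+t)g(x_r).
\end{equation}
The second is its quasi Monte Carlo (QMC) approximation. Schr\"oter, Helmke and
Sauer \cite{SHS} treat both by a Newton iteration with a modified Hessian and a
QR-based update. Their main result \cite[Theorem~3.4]{SHS} states that, for
$f\in C^3$ and continuous $g$, the iteration converges locally quadratically to
each nondegenerate critical point. A companion result \cite[Theorem~7.4]{SHS}
states that all critical points are nondegenerate for generic $f$.

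Several convergence proofs for such methods are known. In \cite{SHS} the estimate
is quoted from the theory of Newton methods with two parameterizations, due to
H\"uper and Trumpf \cite{HT} and Helmke, H\"uper and Trumpf \cite{HHT}. Manton
\cite{Manton} proves a very general theorem of this type by passing from the
Euclidean method to perturbed Hessians, then to varying coordinates, and finally
to manifolds. For Lie groups, see also Owren and Welfert \cite{OW} and Mahony and
Manton \cite{MM}. The shortest proof we know is Sprecher's \cite{Sprecher}. He
inverts the retraction to obtain the step that would hit the critical point,
shows that this step nearly solves the Newton equation, and uses a second lemma
to compare the endpoints of the two steps. His theorem assumes the exact Hessian
of the retraction used in the update, which is not the situation of \cite{SHS}.

Here we estimate the gradient at the new iterate instead. Near a nondegenerate
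critical point, the size of the gradient is comparable to the error, and the
Newton equation cancels the first order part of its Taylor expansion. Thus there
is no second step to construct and compare, no change of charts and no Riemannian
distance, and no convergence theorem is quoted. The modified Hessian is dealt
with by a commutator identity. Estimating the residual is a classical device for
Newton's method in vector spaces (see e.g.\ \cite{Deuflhard}), and Newton's
method for maps from a group to its Lie algebra is the subject of \cite{OW}. We
claim neither idea as new.

The larger saving concerns genericity, which is treated in the appendix. The
proof in \cite{SHS} stratifies a set of $2$-jets, applies two transversality
theorems, and needs a separate polynomial construction for each cost function.
We perturb only the gradient and use Sard's theorem in equal dimensions, as in
the textbook construction of Morse functions \cite[\S1.7]{GP},
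\cite[\S1.2]{Nic}. This weakens the hypothesis on the sample points. It also
reveals the correct hypothesis for the integral: $g$ must have no continuous
symmetry. Our comments refer to the arXiv version of \cite{SHS}; we have not
checked them against the later thesis \cite{Thesis}.

\section{Local Parameterizations}
Put $\kk=so(n)$ for $G=SE(n)$ and $\kk=sl(n)$ for $G=SA(n)$. Affine maps and
elements of the Lie algebra $\g$ of $G$ are written as
\[
 M=\begin{pmatrix}A&t\\0&1\end{pmatrix},\qquad
 X=(\Omega,v)=\begin{pmatrix}\Omega&v\\0&0\end{pmatrix},
 \quad \Omega\in\kk,\ v\in\R^n,
\]
and we abbreviate $Mx=Ax+t$ and $Xx=\Omega x+v$. The group $G$ is a closed
submanifold of the affine space $\mathcal A$ of all such matrices $M$, with
tangent space $\{XM: X\in\g\}$ at $M$. All Euclidean norms are denoted by
$|\cdot|$.

Split $\Omega=L+\Delta+U$ into its strictly lower triangular, diagonal and
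strictly upper triangular parts, and put $W=L-L^\top$. The substitute for the
exponential map in \cite{SHS} is $R:\g\to G$,
\[
 R(\Omega,v)=\begin{pmatrix}(I+W)_Q\,(e^\Delta+U+L^\top)&(I+\frac12\Omega)v\\
 0&1\end{pmatrix},
\]
where the subscript $Q$ denotes Gram--Schmidt orthonormalization of the columns.
For skew-symmetric $\Omega$ the upper left block is $(I+\Omega)_Q$, so one
formula serves both groups. From $(I+W)^\top(I+W)=I-W^2$ we get
$(I+W)_Q=I+W+O(|W|^2)$, and therefore
\begin{equation}\label{R}
 R(X)=I+X+O(|X|^2).
\end{equation}
Any map $R:\g\to G$ with this property may be used below.

\section{Quasi-Newton Method}
Fix a finite signed measure $\sigma$ on $\R^n$ with compact support. For
$f\in C^3(\R^n,\R)$ let
\[
 \Phi_f:G\to\R,\qquad \Phi_f(M)=\int f(Mx)\,d\sigma(x).
\]
The two functions (\ref{costs}) correspond to $d\sigma=g\,dx$ and to
$\sigma=\frac1N\sum_r g(x_r)\delta_{x_r}$. In the first case $g$ has compact
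support, as images do in \cite{SHS}. (If only $f$ has compact support, cutting
off $g$ outside a large ball changes nothing near a given $M$.)

\subsection{Gradient and Hessian}
Let $X=(\Omega,v)$ and $Y=(\Omega',v')$ lie in $\g$, let $H_f$ be the Hessian
matrix of $f$, and write $z=Mx$ under the integral sign. We define
\begin{align}
 F(M)Y&=\int\nabla f(z)^\top Yz\,d\sigma(x),\label{F}\\
 B_M(X,Y)&=\int\Big((Xz)^\top H_f(z)\,Yz
   +\tfrac12\nabla f(z)^\top(\Omega\Omega'+\Omega'\Omega)z\Big)\,d\sigma(x).
   \label{B}
\end{align}
These formulas make sense for every $M\in\mathcal A$. The map
$F:\mathcal A\to\g^*$ is $C^2$, and $B_M$ is continuous in $M$. For $M\in G$,
the number $F(M)Y$ is the derivative of $\Phi_f$ in the direction $YM$, so the
critical points of $\Phi_f$ are the zeros of $F|_G$. The form $B_M$ is the
modified Hessian of \cite{SHS}.

\begin{lemma}\label{lem}
Let $C(X,Y)=\big(\frac12(\Omega'\Omega-\Omega\Omega'),\,\Omega'v\big)$. Then
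$C(X,Y)\in\g$ and
\begin{equation}\label{key}
 \big(DF(M)[XM]\big)Y=B_M(X,Y)+F(M)\,C(X,Y).
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because $\kk$ is closed under commutators. If $M$ moves
with velocity $XM$, then $z$ moves with velocity $Xz$. By the product rule, the
integrand of (\ref{F}) has derivative
$(Xz)^\top H_f(z)Yz+\nabla f(z)^\top\Omega'(\Omega z+v)$. Subtracting the
integrand of (\ref{B}) leaves $\nabla f(z)^\top C(X,Y)z$.
\end{proof}

The left side of (\ref{key}) is obtained by differentiating $\Phi_f$
successively along two vector fields. At a critical point this is, by
definition, the Hessian, and there the last term of (\ref{key}) vanishes. Hence
nondegeneracy of a critical point $M^*$ is equivalent to nondegeneracy of
$B_{M^*}$, and also to invertibility of the differential of $F|_G$ at $M^*$.

\subsection{The Newton Algorithm and its Convergence}
Table 3.1 gives the iteration for both groups and both cost functions.

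\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Table 3.1: Approximate-Newton registration on $G$}\\[1ex]
Step 1. Choose $M_0\in G$ and put $m=0$.\\[1ex]
Step 2. With $M=M_m$, find $Z\in\g$ such that
\begin{equation}\label{newton}
 F(M)Y+B_M(Z,Y)=0\quad\mbox{for all }Y\in\g.
\end{equation}
Step 3. Put $M_{m+1}=R(Z)M_m$, increase $m$ by one and return to Step 2.}}
\end{center}
\medskip

To compare this with \cite{SHS}, let $Z=(\Omega,v)$, let
$\beta=\int\nabla f(z)z^\top d\sigma$, and let $\pi$ be the orthogonal
projection onto $\kk$. Taking $Y=(0,v')$ and $Y=(\Omega',0)$ in (\ref{newton})
gives
\begin{gather*}
 \int H_f(z)(\Omega z+v)\,d\sigma=-\int\nabla f(z)\,d\sigma,\\
 \pi\Big(\tfrac12\Omega^\top\beta+\tfrac12\beta\Omega^\top
   +\int H_f(z)(\Omega z+v)z^\top d\sigma\Big)=-\pi(\beta).
\end{gather*}
These are the equations \cite[(3.8)--(3.9)]{SHS} that define the step, or their
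sampled versions. Two slips in \cite{SHS} have to be corrected. First, the
transcription of these equations into components contains misprints; for
instance, two of the four $\delta$-terms in \cite[(3.14)]{SHS} cancel. We use
the defining equations. Second, the derivatives are taken along $e^{\tau X}M$ in
\cite[(3.5)]{SHS}, whereas the update is printed as $MR(Z)$. The two sides must
agree, and either choice works, as we explain after the proof.

\begin{theorem}\label{main}
Let $f\in C^3(\R^n,\R)$ and let $M^*$ be a nondegenerate critical point of
$\Phi_f$. There is a constant $\kappa$ such that, for all $M_0\in G$
sufficiently close to $M^*$, the iterates of Table~3.1 are well defined,
converge to $M^*$, and satisfy
\[
 |M_{m+1}-M^*|\le\kappa\,|M_m-M^*|^2 .
\]
In particular, this holds for both functions (\ref{costs}), on $SE(n)$ and on
$SA(n)$.
\end{theorem}

\begin{proof}
Let $M\in G$ be close to $M^*$. Since $F|_G$ vanishes at $M^*$ and has
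invertible differential there, $|F(M)|$ and $|M-M^*|$ are bounded by constant
multiples of each other. Since $B_M$ is close to the nondegenerate form
$B_{M^*}$, equation (\ref{newton}) has a unique solution, and $Z=O(|F(M)|)$. By
(\ref{R}), the next iterate is $M_+=M+ZM+O(|Z|^2)$. For $|Y|\le1$, Taylor's
formula in $\mathcal A$ and (\ref{key}) give
\[
 F(M_+)Y=\underbrace{F(M)Y+B_M(Z,Y)}_{=\,0}+F(M)\,C(Z,Y)+O(|Z|^2)=O(|F(M)|^2).
\]
As $M_+\in G$ is also close to $M^*$, this says that
$|M_+-M^*|\le\kappa|M-M^*|^2$. On a sufficiently small ball around $M^*$ each
step therefore at least halves the error, so the iterates stay in the ball and
converge.
\end{proof}

If one prefers to keep the update $MR(Z)$, the step must be computed from
(\ref{F}) and (\ref{B}) for the image $f\circ M$ at the identity. Call the
resulting forms $\tilde F(M)$ and $\tilde B_M$. Then
$\tilde F(M)Y=\int\nabla f(Mx)^\top A\,Yx\,d\sigma$, and the product rule gives
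\[
 \big(D\tilde F(M)[MX]\big)Y=\tilde B_M(X,Y)+\tilde F(M)\,C(Y,X).
\]
The proof above applies with $MZ$ in place of $ZM$.

Mixing the two conventions makes the theorem false. At $M=e^XM^*$, equation
(\ref{newton}) gives $Z=-X+O(|X|^2)$, so that
\[
 MR(Z)-M^*=XM^*-M^*X+O(|X|^2).
\]
If $M^*$ is a half turn of the plane, a translation error is doubled to first
order. This case occurs: for affinely spanning sample points with $g(x_r)>0$,
any prescribed $M^*$ is a nondegenerate critical point if
$f(z)=-|z-M^*x_r|^2$ near each $M^*x_r$.

\section{Conclusions}
The convergence theorem of \cite{SHS} rests on two facts. The update is correct
to first order, and the modified Hessian differs from the derivative of the
gradient by a term that is linear in the gradient. Neither fact depends on the
measure $\sigma$, so the integral and its QMC approximation need only one proof.
The same gradient map also settles the question of genericity.

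\section{Appendix: Generic Nondegeneracy}
Let $C^3_S$ denote $C^3(\R^n,\R)$ with the strong topology. A basic neighborhood
of $f$ consists of all $\tilde f$ with $\|\tilde f-f\|_{C^3(L_i)}<\varepsilon_i$
for all $i$, where $(L_i)$ is a locally finite family of compact sets and
$\varepsilon_i>0$. We use two classical results \cite[\S2.4 and \S3.1]{Hirsch}.
\begin{itemize}
\item \emph{Baire property.} A residual subset of $C^3_S$, i.e.\ one containing
a countable intersection of open dense sets, is dense.
\item \emph{Sard's theorem in equal dimensions.} The critical values of a $C^1$
map from a $d$-dimensional manifold to $\R^d$ form a null set.
\end{itemize}
For $K\subset G$, let $\mathcal O(K)$ be the set of all $f\in C^3_S$ for which
$\Phi_f$ has no degenerate critical point in $K$. We write $F_f$ for the
restriction of (\ref{F}) to $G$. It depends linearly on $f$.

\begin{theorem}\label{generic}
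Suppose that
\begin{equation}\label{sym}
 \mbox{no nontrivial one-parameter subgroup of $G$ leaves $\sigma$ invariant.}
\end{equation}
Then $\mathcal O(G)$ is residual, and $\mathcal O(\{M\in G:|A|\le\rho\})$ is open
and dense for every $\rho$. In particular, $\mathcal O(G)$ is open and dense for
$G=SE(n)$.
\end{theorem}

\begin{proof}
Fix $M\in G$. The covectors $F_h(M)$ with $h\in C_c^\infty(\R^n)$ span $\g^*$.
Indeed, if they all annihilate $Y$, then
\[
 \frac{d}{d\tau}\Phi_h(e^{\tau Y}M)=F_{h\circ e^{\tau Y}}(M)Y=0
\]
for all $h$ and $\tau$. So $\sigma$ is invariant under $M^{-1}e^{\tau Y}M$, and
$Y=0$ by (\ref{sym}).

Let $d=\dim G$. Choose $h_1,\dots,h_d\in C_c^\infty$ such that the $F_{h_j}$ form
a basis of $\g^*$ at $M$, and hence on an open neighborhood $V$ of $M$. Given $f$,
write $F_f=\sum_jc_jF_{h_j}$ on $V$, with a $C^2$ map $c:V\to\R^d$. For
$a\in\R^d$ and $f_a=f-\sum_ja_jh_j$ we have
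\[
 F_{f_a}=\sum_j(c_j-a_j)F_{h_j}.
\]
This vanishes exactly where $c=a$, and its differential at such a point is
$\sum_j dc_j\,F_{h_j}$. Thus $f_a\in\mathcal O(V)$ whenever $a$ is a regular
value of $c$. By Sard's theorem such $a$ exist arbitrarily close to $0$. Since
the $h_j$ have compact support, $f_a\to f$ in $C^3_S$ as $a\to0$. Hence
$\mathcal O(V)$ is dense.

For compact $K$, we have $f\in\mathcal O(K)$ exactly when
$|F_f(M)|+|\det B_M|$ has a positive lower bound on $K$. This persists under
changes of $f$ that are $C^2$-small on the compact set
$K\cdot\operatorname{supp}\sigma$, so $\mathcal O(K)$ is open. Cover $G$ by
countably many compact sets, each contained in some $V$ as above. Then
$\mathcal O(G)$ is a countable intersection of open dense sets, and so it is
residual and dense.

Finally, $\{|A|\le\rho\}$ is the union of the compact sets
$K_i=\{|A|\le\rho,\ i\le|t|\le i+1\}$, $i\ge0$. The sets
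$K_i\cdot\operatorname{supp}\sigma$ form a locally finite family, so the
smallness conditions for all the $K_i$ together define a strong neighborhood.
Hence $\mathcal O(\{|A|\le\rho\})$ is open. It is dense because it contains
$\mathcal O(G)$.
\end{proof}

\begin{corollary}\label{cor}
{\rm(a)} Let $d\sigma=g\,dx$ with $g\not\equiv0$ continuous and compactly
supported. If no nontrivial one-parameter subgroup of $G$ leaves $g$ invariant,
the conclusions of Theorem~\ref{generic} hold. Otherwise $\mathcal O(G)$ is not
dense.

{\rm(b)} For the QMC cost function, the conclusions of Theorem~\ref{generic} hold
if the sample points with $g(x_r)\ne0$ do not lie in an affine hyperplane.
\end{corollary}

\begin{proof}
For (b), a one-parameter group preserving $\sigma$ permutes its finitely many
atoms. By continuity it fixes each of them, so it is trivial.

The first part of (a) holds because $G$ preserves volume. Now let $g$ be
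invariant under $e^{\tau Y}$ with $Y\ne0$. Then
$\Phi_f(Me^{\tau Y})=\Phi_f(M)$, so every critical point is non-isolated and
hence degenerate. It remains to find an open set of $f$ for which a critical
point exists. Take $f_0\in C_c^\infty$ with $\Phi_{f_0}(I)=1$, and let the ball
$|x|\le b$ contain the supports of $f_0$ and $g$. With $\|A\|$ the operator
norm, $f_0(Ax+t)g(x)$ vanishes outside a slab of width $2b/\|A\|$, and it
vanishes identically if $|t|>b(1+\|A\|)$. So $\Phi_{f_0}$ tends to $0$ at
infinity in $G$. If $\sup|f-f_0|\int|g|\le\frac13$, then $\Phi_f(I)\ge\frac23$,
while $\Phi_f<\frac12$ outside a compact set. Thus $\Phi_f$ attains a maximum.
\end{proof}

Part (b) needs only $n+1$ affinely independent points, whereas
\cite[Theorem~7.4(b)]{SHS} makes the stronger assumption of
$\frac12(n+1)(n+2)$ points that lie on no quadric. Part (a) shows that the
hypothesis $g\not\equiv0$ of \cite[Theorem~7.4(a)]{SHS} is insufficient for
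$n\ge2$: any radial $g$ is a counterexample. The proof there assumes that a
compactly supported solution of a linear differential equation must vanish,
which fails for $x_1\partial_2g-x_2\partial_1g=0$.

In \cite{SHS}, the word ``generic'' is explained as ``open and dense'' for both
groups. We close by showing that for $SA(n)$ the word ``residual'' in
Theorem~\ref{generic} cannot be improved in this way. None of the results above
depends on this example. It concerns the QMC cost function; we do not decide
whether $\mathcal O(SA(n))$ is open for the integral.

\begin{proposition}
Let $G=SA(2)$, let the sample points be $0,\pm e_1,\pm e_2,e_1+e_2$, and let
$g=6$ at each of them. These six points lie on no conic, but $\mathcal O(G)$
contains no open dense set.
\end{proposition}

\begin{proof}
A polynomial of degree at most two that vanishes at the first five points is a
multiple of the product of the two coordinates. This proves the first claim.

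For $k\ge1$ and $\lambda=100^k$, define coordinates $(t_1,t_2,u,y,w)$ on
$\{M\in G:A_{11}>0\}$ by
\[
 M0=t,\qquad Me_1=(\lambda+u,\,y),\qquad (Me_2)_1=2\lambda+w,
\]
and let $Q_k$ be the cube $[-1,1]^5$ in these coordinates. Each $M\in Q_k$ maps
the six sample points into the strips $|z_1-j\lambda|\le3$, with
$j=0,\pm1,\pm2,3$ respectively. Let $(q_k)$ list each rational number in
$(-\frac14,\frac14)$ infinitely often. Choose a smooth $f_0$ equal to $|z|^2$ on
$|z_1|\le4$ and given on the strips $|\zeta|\le4$, $\zeta=z_1-j\lambda$, by
\[
 kf_0=\tfrac13\zeta^3-\tfrac14\zeta^2+q_k\zeta+z_2^2,\quad
 \tfrac14\zeta^2,\quad \zeta^2,\quad 0,\quad 0
 \qquad\mbox{for } j=1,\ -1,\ 2,\ -2,\ 3 .
\]
This is possible because the strips are disjoint and form a locally finite
family. The image of $-e_1$ has $\zeta=2t_1-u$. So for any $f$ we have on $Q_k$
\[
 \Phi_f=f(t)+\frac1k\Big(\frac{u^3}3+(q_k-t_1)u+t_1^2+y^2+w^2\Big)+E_k,
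\]
where $E_k(M)=\sum_{x_r\ne0}(f-f_0)(Mx_r)$. Let $\mathcal U$ be an open
neighborhood of $f_0$ in $C^3_S$ whose members satisfy $|\nabla E_k|<k^{-2}$ on
every $Q_k$, as well as $|\nabla(f-f_0)|<\frac14$ and $\|H_{f-f_0}\|<1$ on
$S=[-1,1]^2$. Fix $\chi\in C_c^\infty(\{|z_1|<4\})$ with $\chi=z_1$ on $S$. We
show that for all $f\in\mathcal U$ and $0<\delta<\frac14$, one of the functions
$\psi_s=\Phi_{f-s\chi}$, $0\le s\le\delta$, has a degenerate critical point.
Then $\mathcal O(G)$ has no interior point in $\mathcal U$, as required.

On $S$, the function $f(t)-st_1$ has Hessian at least $I$, and its gradient
points outward along the boundary. Its unique critical point $p(s)$ satisfies
$|p(s)|<\frac14$ and $p_1'(s)=e_1^\top H_f^{-1}e_1>0$. Choose a rational $q$ with
$p_1(0)<q<p_1(\delta)$, and a large $k$ with $q_k=q$. Uniformly in $s$, the
equation $\nabla_t\psi_s=0$ in $Q_k$ forces $t=p(s)+O(1/k)$. Hence every critical
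point of $\psi_s$ in $Q_k$ satisfies
\[
 t=p(s)+O(1/k),\qquad u^2=p_1(s)-q+O(1/k),\qquad y,w=O(1/k).
\]
Thus $\psi_0$ has no critical point in $Q_k$, and no $\psi_s$ has one on
$\partial Q_k$.

Next, minimize $\psi_\delta$ over $Q_k\cap\{u\ge0\}$. The minimum is not on a
face $t_i=\pm1$, $y=\pm1$ or $w=\pm1$, since the outward derivative is positive
there. So $\nabla_t\psi_\delta=0$ at the minimum, and there
$k\,\partial_u\psi_\delta=u^2+q-p_1(\delta)+O(1/k)$. This would be negative for
$u=0$ and positive for $u=1$. The minimum is therefore interior, and it is a
critical point.

By compactness there is a least $s\in[0,\delta]$ for which $\psi_s$ has a
critical point in $Q_k$. This $s$ is positive and the point is interior. If it
were nondegenerate, the implicit function theorem would continue it to smaller
$s$. Hence it is degenerate.
\end{proof}

\end{document}
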